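# A Least Squares Proof of Exactness for a Differentiable Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main exactness theorem of Andreani, Fukuda and Silva for nonlinear programs with $\mathcal C^2$ data. The theorem concerns zeros of their penalty map that converge, as the penalty parameter tends to infinity, to a point satisfying the relaxed linear independence constraint qualification. Either these zeros are eventually KKT points, or their limit is an infeasible stationary point of the infeasibility measure. The proof inserts the updated multiplier of the augmented Lagrangian into the least squares problem that defines the multipliers estimate. We also show that their theorems on global minimizers and on the B-subdifferential are false as printed. We prove the first when the penalty has global minimizers and they stay in a compact set of regular points. We prove the second under weak regularity, which is also necessary.

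**Keywords** Exact penalty · Multipliers estimate · Least squares · Semismooth Newton method

## 1 Introduction

Exact penalty methods solve a constrained problem through one unconstrained problem with a finite penalty parameter. Andreani, Fukuda and Silva [1] obtained a differentiable penalty $w_c$ for equality and inequality constraints by placing a least squares multipliers estimate in the augmented Lagrangian. They also studied a companion map $W_c$, which involves only first derivatives. Their main exactness result [1, Theorem 4.1] relates the zeros of $W_c$ to KKT points.

In this work, we prove that theorem under its original hypotheses. At a zero of $W_c$, the updated multiplier of the augmented Lagrangian is a competitor in the least squares problem. Near a feasible regular point, and for large $c$, its residual is a small multiple of its distance to the least squares solution. This forces the two multipliers to coincide, which gives the KKT conditions. The proof takes a few lines and uses no result of [1].

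We also revisit the two other principal statements of [1], Theorems 4.2 and 6.2. Neither holds as printed, so we give counterexamples and prove corrected versions. The proof of the main theorem is independent of these corrections.

Section 2 fixes the notation and reviews earlier proofs, and Sect. 3 defines the penalty. The main theorem and its consequences for minimizers are in Sect. 4. The test function for the penalty parameter is treated in Sect. 5, and the Newton method in Sect. 6.

## 2 Preliminaries

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are $\mathcal C^2$. Norms are Euclidean, and $J$ denotes a Jacobian. To treat all constraints together, we write $z=(\lambda,\mu)\in\mathbb R^{m+p}$ for a multiplier and set

$$q:=(g,h),\qquad Q(x):=\operatorname{diag}(q(x)),\qquad L(x,z):=f(x)+\langle z,q(x)\rangle,\qquad \Pi(z):=(\max\{\lambda,0\},\mu).$$

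For any $c>0$, the equation $\lambda=\max\{\lambda+cg(x),0\}$ means $0\le\lambda\perp g(x)\le0$. Hence $(x,z)$ is a KKT pair if and only if

$$\nabla_xL(x,z)=0\quad\text{and}\quad z=\Pi(z+cq(x)). \tag{1}$$

The *infeasibility measure* is $\mathcal F(x):=\frac12\|\Pi(q(x))\|^2$. It vanishes exactly at feasible points, and $\nabla\mathcal F(x)=Jq(x)^T\Pi(q(x))$.

Differentiable exact penalties go back to Fletcher [2] for equality constraints. Glad and Polak [3] introduced the estimate that handles inequalities, and Di Pillo and Grippo [4, 5] built their exactness theory on it. André and Silva [6] carried the construction to variational inequalities. The proof in [1] follows the pattern of [4–6]. It introduces slack variables, multiplies $W_c$ by the constraint Jacobians, and rearranges the result into a block matrix $K_c(x)$ times a residual. It then shows that $K_c(x)$ is nonsingular near a feasible point for large $c$. Related penalties and exact augmented Lagrangians were later studied for conic problems [7, 8] and in Hilbert spaces [9].

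Short arguments are known for equality constraints. See Bertsekas [10, Proposition 4.22], Estrin et al. [11, Theorems 4 and 5], and Goyens, Eftekhari and Boumal [12, Proposition 2.2]. The orthogonal splitting in [12] is the closest relative of inequality (3) below. A short argument is also given in [13, Theorem 6], for a different penalty that keeps bounds as explicit constraints. None of these results covers the penalty of [1] with inequality constraints.

Our contribution to the exactness proof is the comparison (7). It replaces the slack variables and the derivation and analysis of $K_c(x)$. The division by $c$ that opens the proof is standard, and identity (6) plays the role of [1, Eq. (10)].

## 3 Building the Penalty Function

The definitions in this section are those of [1], in the notation above.

**Definition 3.1** A point $x$ is *regular*, or satisfies *relaxed LICQ*, if the gradients $\nabla q_i(x)$ with $q_i(x)=0$ are linearly independent. The set of regular points is denoted by $\mathcal R$.

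Fix $\zeta>0$. The multipliers estimate minimizes

$$\Phi_x(z):=\|\nabla_xL(x,z)\|^2+\zeta^2\|Q(x)z\|^2. \tag{2}$$

The quadratic part of $\Phi_x$ has the matrix $N(x):=Jq(x)Jq(x)^T+\zeta^2Q(x)^2$. Its least eigenvalue $\sigma(x)$ is continuous in $x$.

**Proposition 3.1** *We have $\mathcal R=\{x:\sigma(x)>0\}$, so $\mathcal R$ is open. For $x\in\mathcal R$, the function $\Phi_x$ has a unique minimizer $u(x)=(\lambda(x),\mu(x))$, which is $\mathcal C^1$ in $x$, and*

$$\sigma(x)\|z-u(x)\|^2\le\Phi_x(z)\quad\text{for all }z. \tag{3}$$

*Proof* The equality $\langle z,N(x)z\rangle=0$ says that $Jq(x)^Tz=0$ and that $z_i=0$ whenever $q_i(x)\ne0$. Regularity means that only $z=0$ has these properties. For $x\in\mathcal R$, the minimizer is therefore $u(x)=-N(x)^{-1}Jq(x)\nabla f(x)$. Finally, $\Phi_x(z)=\Phi_x(u(x))+\langle z-u(x),N(x)(z-u(x))\rangle$ and $\Phi_x\ge0$. □

For $x\in\mathcal R$ and $c>0$, define the *updated multiplier*

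$$v_c(x):=\Pi\big(u(x)+cq(x)\big).$$

The map and the penalty of [1, Eqs. (9) and (7)] are then

$$W_c(x)=\nabla_xL(x,v_c(x)),\qquad w_c(x)=f(x)+\frac{\|v_c(x)\|^2-\|u(x)\|^2}{2c}.$$

The second formula is the usual projection form of the augmented Lagrangian; see, for example, [8]. Since the gradient of $\frac12\|\Pi(\cdot)\|^2$ is $\Pi$, we have

$$\nabla w_c(x)=W_c(x)+\frac1c\,Ju(x)^T\big(v_c(x)-u(x)\big). \tag{4}$$

## 4 Exactness Results

We begin with the easy direction.

**Proposition 4.1** *If $(x,z)$ is a KKT pair with $x\in\mathcal R$, then $z=u(x)=v_c(x)$ and $W_c(x)=0$ for all $c>0$.*

*Proof* Since $\Phi_x(z)=0$, inequality (3) gives $z=u(x)$. The rest follows from (1). □

The converse is the main theorem, [1, Theorem 4.1]. It is stated there for a convergent subsequence, which we relabel as the whole sequence.

**Theorem 4.1** *Let $\{x^k\}\subset\mathcal R$ and $c_k>0$ satisfy $x^k\to\bar x\in\mathcal R$, $c_k\to\infty$ and $W_{c_k}(x^k)=0$ for all $k$. Then either $(x^k,u(x^k))$ is a KKT pair for all large $k$, or $\bar x$ is an infeasible stationary point of $\mathcal F$.*

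*Proof* Write $u^k:=u(x^k)$ and $v^k:=v_{c_k}(x^k)$. Since $u^k\to u(\bar x)$,

$$v^k/c_k=\Pi\big(u^k/c_k+q(x^k)\big)\to\Pi(q(\bar x)). \tag{5}$$

Dividing $\nabla f(x^k)+Jq(x^k)^Tv^k=0$ by $c_k$ thus gives $\nabla\mathcal F(\bar x)=0$. It remains to treat a feasible $\bar x$, for which (5) reads $v^k/c_k\to0$.

Each $v_i^k$ equals either $0$ or $u_i^k+c_kq_i(x^k)$. In both cases,

$$q_i(x^k)\,v_i^k=(v_i^k/c_k)\,(v_i^k-u_i^k). \tag{6}$$

Now take $z=v^k$ in (3). The first term of $\Phi_{x^k}(v^k)$ is $\|W_{c_k}(x^k)\|^2=0$, so

$$\sigma(x^k)\|v^k-u^k\|^2\le\Phi_{x^k}(v^k)=\zeta^2\|Q(x^k)v^k\|^2\le\zeta^2\|v^k/c_k\|^2\,\|v^k-u^k\|^2. \tag{7}$$

Since $\sigma(x^k)\to\sigma(\bar x)>0$ and $v^k/c_k\to0$, we get $v^k=u^k$ for all large $k$. Together with $W_{c_k}(x^k)=0$, this is (1) for the pair $(x^k,u^k)$. □

The argument tolerates a small residual, and so it also gives [1, Corollary 4.3].

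**Corollary 4.1** *Theorem 4.1 remains true if the hypothesis $W_{c_k}(x^k)=0$ is replaced by*

$$\|W_{c_k}(x^k)\|\le\varepsilon_k\|v_{c_k}(x^k)-u(x^k)\|\quad\text{with }\varepsilon_k\to0.$$

*In particular, it remains true if that hypothesis is replaced by $\nabla w_{c_k}(x^k)=0$.*

*Proof* By (5), $(v^k-u^k)/c_k$ is bounded. Hence $W_{c_k}(x^k)/c_k\to0$, and again $\nabla\mathcal F(\bar x)=0$. In (7), the upper bound gains the term $\varepsilon_k^2\|v^k-u^k\|^2$. So, for feasible $\bar x$, we still get $v^k=u^k$ for large $k$, and the hypothesis then gives $W_{c_k}(x^k)=0$. For the last claim, use (4) with $\varepsilon_k=\|Ju(x^k)\|/c_k$. □

We now turn to minimizers. Let $\mathcal G_f$ be the set of global solutions of (NLP), and let $\mathcal G_w(c)$ be the set of global minimizers of $w_c$ on $\mathcal R$. If $x\in\mathcal R$ is feasible, then $\|v_c(x)\|\le\|u(x)\|$. With Proposition 4.1, this gives

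$$w_c(x)\le f(x)\quad\text{for feasible }x\in\mathcal R,\text{ with equality at KKT points.} \tag{8}$$

The next result is a corrected form of [1, Theorem 4.2].

**Theorem 4.2** *Suppose that $\emptyset\ne\mathcal G_f\subset\mathcal R$, and that some compact set $Z\subset\mathcal R$ satisfies $\emptyset\ne\mathcal G_w(c)\subset Z$ for all large $c$. Then $\mathcal G_w(c)=\mathcal G_f$ for all large $c$.*

*Proof* Suppose that equality fails along $c_k\to\infty$. Choose $x^k\in\mathcal G_w(c_k)$, outside $\mathcal G_f$ whenever possible. We may assume that $x^k\to\bar x\in Z$. For every $\hat x\in\mathcal G_f$,

$$w_{c_k}(x^k)\le w_{c_k}(\hat x)\le f(\hat x). \tag{9}$$

By (5), $w_{c_k}(x^k)/c_k\to\mathcal F(\bar x)$, so $\bar x$ is feasible. By Corollary 4.1, $x^k$ is a KKT point for large $k$. It is then feasible with $f(x^k)=w_{c_k}(x^k)$, so equality holds throughout (9). Thus $\mathcal G_f\subset\mathcal G_w(c_k)$ and $x^k\in\mathcal G_f$. By the choice of $x^k$, the two sets coincide, a contradiction. □

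*Remark 4.1* In [1], the sets $\mathcal G_w(c)$ are only assumed to be uniformly bounded and contained in $\mathcal R$. The proof there tacitly uses that they are nonempty and that their limit points are regular. Neither condition can be dropped. To see this, take $n=p=\zeta=1$ and $m=0$, so that

$$w_c=f-\frac{f'hh'}{h^2+h'^2}+\frac c2h^2.$$

(a) For $f(x)=-x^4$ and $h(x)=x$, every $w_c$ is unbounded below. Thus $\mathcal G_w(c)=\emptyset\ne\mathcal G_f$.

(b) Let $f(x)=x$ and $h(x)=(4x+1)x^6(2+\sin(1/x))$, with $h(0)=0$. Then $\mathcal R=\mathbb R\setminus\{0\}$ and $\mathcal G_f=\{-1/4\}$. We have $w_c(x)\ge x-\frac12+\frac c2h(x)^2$, with equality where $h'=h$. Since $h'(x)-h(x)=-x^4\cos(1/x)+O(x^5)$, equality holds along a sequence $x_j\uparrow0$. Hence $w_c(x_j)<-\frac12$ for large $j$. The lower bound then shows that the sets $\mathcal G_w(c)$, $c\ge1$, are nonempty and lie in the bounded set $\{x<0:x+\frac12h(x)^2\le0\}$. None of them contains $-1/4$, where $w_c=-1/4$.

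For local minimizers, [1, Theorem 4.3] needs no change.

**Theorem 4.3** *Let $x^k\in\mathcal R$ be a local minimizer of $w_{c_k}$, with $c_k\to\infty$ and $x^k\to\bar x\in\mathcal R$. Then either $x^k$ is a local solution of (NLP) for all large $k$, or $\bar x$ is an infeasible stationary point of $\mathcal F$.*

*Proof* By Corollary 4.1, we may assume that $x^k$ is a KKT point. Then (8) gives $f(x^k)=w_{c_k}(x^k)\le w_{c_k}(x)\le f(x)$ for all feasible $x$ near $x^k$. □

## 5 Controlling the Penalty Parameter

Following Glad and Polak [3], the algorithm of [1] increases $c$ while the *test function*

$$t_c(x):=-\|W_c(x)\|^2+c^{-\gamma-2}\|v_c(x)-u(x)\|^2,\qquad\gamma>0,$$

is positive. The result behind this rule, [1, Proposition 5.2], is another instance of Corollary 4.1.

**Proposition 5.1** *If $\bar x\in\mathcal R$ is not an infeasible stationary point of $\mathcal F$, then there exist $\bar c>0$ and a neighborhood of $\bar x$ on which $t_c\le0$ for all $c\ge\bar c$.*

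*Proof* Otherwise, $t_{c_k}(x^k)>0$ for some $x^k\to\bar x$ and $c_k\to\infty$. Corollary 4.1 applies with $\varepsilon_k=c_k^{-1-\gamma/2}$, so $x^k$ is a KKT point for large $k$. Then $t_{c_k}(x^k)=0$ by Proposition 4.1, a contradiction. □

## 6 Local Convergence Results

Fix a KKT pair $(x^*,u^*)$ with $x^*\in\mathcal R$, and write $A:=Jq(x^*)$ and $B:=\nabla^2_{xx}L(x^*,u^*)$. Let $I^*$ be the set of active inequalities, and let $I_0^*:=\{i\in I^*:u_i^*=0\}$ be the degenerate ones. For $I\subseteq I_0^*$, let $D_I$ be the coordinate projection that keeps the equality indices and the indices in $I^*\setminus I$. Put $U_I:=\ker(D_IA)$, so that $U_I^\perp=\operatorname{range}(A^TD_I)$.

**Definition 6.1** The pair $(x^*,u^*)$ is *weakly regular* if, for every $I\subseteq I_0^*$, no nonzero $d\in U_I$ satisfies $Bd\in U_I^\perp$.

This condition is attributed in [1] to Facchinei, Kanzow and Palagi. At a regular point it amounts to the quasi-regularity of [14]. It follows from the strong second-order sufficient condition, and it does not require strict complementarity.

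The B-subdifferential $\partial_BW_c(x)$ consists of the limits of $JW_c$ along points of differentiability that tend to $x$. To describe it, consider the $\mathcal C^1$ maps

$$W_c^I(x):=\nabla_xL\big(x,D_I(u(x)+cq(x))\big),\qquad I\subseteq I_0^*.$$

Since $D_Iu^*=u^*$ and $D_Iq(x^*)=0$, each of them vanishes at $x^*$, where its Jacobian is

$$H_I:=B+A^TD_I\big(Ju(x^*)+cA\big).$$

For fixed $c$ and $x$ near $x^*$, we have $W_c(x)=W_c^I(x)$ with $I=\{i\in I_0^*:u_i(x)+cq_i(x)\le0\}$. Part (a) below is a standard fact about piecewise smooth maps [15, Chap. 4].

**Lemma 6.1**

(a) *Fix $c>0$. If $x$ is near $x^*$ and $H\in\partial_BW_c(x)$, then $W_c(x)=W_c^I(x)$ and $H=JW_c^I(x)$ for some $I\subseteq I_0^*$.*

(b) *For all but finitely many $c>0$, every $H_I$ belongs to $\partial_BW_c(x^*)$.*

*Proof* (a) Suppose first that $W_c$ is differentiable at $x$ and $H=JW_c(x)$. For each $d$, some $I$ satisfies $W_c(x+td)=W_c^I(x+td)$ along a sequence $t\downarrow0$. Then $W_c(x)=W_c^I(x)$ and $d\in\ker(H-JW_c^I(x))$. Since $\mathbb R^n$ is not a finite union of proper subspaces, one such $I$ works for all $d$. The general case follows by taking limits, as there are finitely many $I$.

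(b) The Gram determinant of the vectors $\nabla u_i(x^*)+c\nabla q_i(x^*)$, $i\in I_0^*$, is a polynomial in $c$. Its leading coefficient is nonzero by regularity. If $c$ is not a root, choose $d$ whose inner products with these vectors are $-1$ on $I$ and $1$ on $I_0^*\setminus I$. For small $t>0$, we have $W_c=W_c^I$ around $x^*+td$. Now let $t\downarrow0$. □

The next theorem replaces [1, Theorem 6.2]. Its proof needs no limit in $c$.

**Theorem 6.1** *Let $(x^*,u^*)$ be a KKT pair with $x^*\in\mathcal R$. For every $c>0$ and $I\subseteq I_0^*$,*

$$\ker H_I=\{d\in U_I:Bd\in U_I^\perp\}. \tag{10}$$

*If the pair is weakly regular, then all elements of $\partial_BW_c(x^*)$ are nonsingular for every $c>0$. If it is not, then $\partial_BW_c(x^*)$ contains a singular matrix for all but finitely many $c>0$.*

*Proof* Fix $d$ and put $\dot u:=Ju(x^*)d$. The minimizer of (2) satisfies

$$Jq(x)\nabla_xL(x,u(x))+\zeta^2Q(x)^2u(x)=0.$$

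Differentiate this at $x^*$ along $d$. Since $\nabla_xL(x^*,u^*)=0$ and $Q(x^*)u^*=0$, we obtain $N(x^*)\dot u=-ABd$. If $z=D_Iz$, then $Q(x^*)z=0$, so $N(x^*)z=AA^Tz$. Therefore

$$z=D_Iz\ \text{ and }\ Bd+A^Tz=0\quad\Longrightarrow\quad z=\dot u. \tag{11}$$

Suppose that $H_Id=0$, and apply (11) to $z=D_I(\dot u+cAd)$. We get $z=D_Iz=D_I\dot u$, so $D_IAd=0$. Moreover, $Bd=-A^TD_Iz\in U_I^\perp$.

Conversely, suppose that $D_IAd=0$ and $Bd=-A^Tz$ with $z=D_Iz$. Then $\dot u=z$ by (11), so $H_Id=Bd+A^Tz=0$. This proves (10), and Lemma 6.1 gives the other claims. □

The convergence rate follows by the classical argument for piecewise smooth equations [16].

**Corollary 6.1** *Let $(x^*,u^*)$ be weakly regular with $x^*\in\mathcal R$, and fix $c>0$. For $x^0$ close enough to $x^*$, the iteration*

$$x^{k+1}=x^k-H_k^{-1}W_c(x^k),\qquad H_k\in\partial_BW_c(x^k),$$

*is well defined and converges superlinearly to $x^*$. The rate is quadratic if the Hessians of $f$ and of all $q_i$ are locally Lipschitz.*

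*Proof* By Lemma 6.1(a), each step is an ordinary Newton step for one of the finitely many maps $W_c^I$. All of them vanish at $x^*$ and have a nonsingular Jacobian there. Hence $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$, uniformly in $I$. With Lipschitz Hessians, each $JW_c^I$ is locally Lipschitz, and the bound becomes $O(\|x^k-x^*\|^2)$. □

Newton methods of this type were analyzed in [10] for equality constraints, and in [7] for second-order cone programs under the strong second-order sufficient condition. We claim no priority in those settings.

Theorem 6.2 of [1] asserts that all elements of $\partial_BW_c(x^*)$ are nonsingular for large $c$ under a different hypothesis. With $U_0:=\{d:\langle\nabla g_i(x^*),d\rangle\le0,\ i\in I_0^*\}$, that hypothesis [1, Assumption 6.1] is:

(i) $\langle Bd,d\rangle>0$ for all nonzero $d\in U_{I_0^*}\cap U_0$;

(ii) $Bd\notin U_{I_0^*}^\perp$ for all $d\in U_{I_0^*}\setminus U_0$.

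The following example shows that the assertion is false.

**Example 6.1** Let $n=m=3$, $p=0$, $g(x)=-x$ and $f(x)=\frac12\langle Bx,x\rangle$, where

$$B=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}.$$

Every point is regular, and $(x^*,u^*)=(0,0)$ is a KKT pair with $U_{I_0^*}=\mathbb R^3$ and $U_0=\{d:d\ge0\}$. Condition (i) holds because $\langle Bd,d\rangle\ge\|d\|^2$ for $d\ge0$. Condition (ii) holds because $\det B=-1$.

Here $u_i(x)=(Bx)_i/(1+\zeta^2x_i^2)$. Let $c\ge2$ and $t>0$. At $(t,t,0)$, the components of $u(x)-cx$ have signs $(-,-,+)$. So, around that point,

$$W_c(x)=\Big(x_1+x_2,\ \ x_1+x_2+x_3,\ \ cx_3+\frac{\zeta^2x_3^2(x_2+x_3)}{1+\zeta^2x_3^2}\Big),$$

and

$$JW_c(t,t,0)=\begin{bmatrix}1&1&0\\1&1&1\\0&0&c\end{bmatrix}.$$

This matrix is singular and does not depend on $t$. It therefore belongs to $\partial_BW_c(0)$ for every $c\ge2$.

*Remark 6.1* The gap in [1] comes after its Eq. (24). That equation gives $Bd\perp U_I$, whereas contradicting (ii) requires orthogonality to the larger space $U_{I_0^*}$.

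The printed statement does hold when $|I_0^*|\le2$, because (i) and (ii) then imply weak regularity. Indeed, they cover the case $I=I_0^*$ directly. If $|I|\le1$ and $0\ne d\in U_I$, then $d$ or $-d$ lies in $U_0$, so (i) gives $Bd\notin U_I^\perp$. Thus Example 6.1 has the fewest degenerate constraints possible.

## 7 Conclusion

The main exactness theorem of [1] follows, under its original hypotheses, from one comparison in the least squares problem that defines the multipliers estimate. The same comparison gives the results on local minimizers and on the test function. It also gives global exactness when the penalty has global minimizers that stay in a compact set of regular points and the solutions of (NLP) exist and are regular. At a regular KKT point, the B-subdifferential is nonsingular for all large $c$ exactly under weak regularity, and it is then nonsingular for every $c>0$.

## References

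1. Andreani, R., Fukuda, E.H., Silva, P.J.S.: A Gauss–Newton approach for solving constrained optimization problems using differentiable exact penalties. J. Optim. Theory Appl. **156**, 417–449 (2013)
2. Fletcher, R.: A class of methods for nonlinear programming with termination and convergence properties. In: Abadie, J. (ed.) Integer and Nonlinear Programming, pp. 157–173. North-Holland, Amsterdam (1970)
3. Glad, T., Polak, E.: A multiplier method with automatic limitation of penalty growth. Math. Program. **17**, 140–155 (1979)
4. Di Pillo, G., Grippo, L.: A continuously differentiable exact penalty function for nonlinear programming problems with inequality constraints. SIAM J. Control Optim. **23**, 72–84 (1985)
5. Di Pillo, G., Grippo, L.: Exact penalty functions in constrained optimization. SIAM J. Control Optim. **27**, 1333–1360 (1989)
6. André, T.A., Silva, P.J.S.: Exact penalties for variational inequalities with applications to nonlinear complementarity problems. Comput. Optim. Appl. **47**, 401–429 (2010)
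7. Fukuda, E.H., Silva, P.J.S., Fukushima, M.: Differentiable exact penalty functions for nonlinear second-order cone programs. SIAM J. Optim. **22**, 1607–1633 (2012)
8. Fukuda, E.H., Lourenço, B.F.: Exact augmented Lagrangian functions for nonlinear semidefinite programming. arXiv:1705.06551
9. Dolgopolik, M.V.: Exact augmented Lagrangians for constrained optimization problems in Hilbert spaces I: theory. arXiv:2201.12254
10. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
11. Estrin, R., Friedlander, M.P., Orban, D., Saunders, M.A.: Implementing a smooth exact penalty function for equality-constrained nonlinear optimization. arXiv:1910.04300
12. Goyens, F., Eftekhari, A., Boumal, N.: Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. arXiv:2204.01448
13. Estrin, R., Friedlander, M.P., Orban, D., Saunders, M.A.: Implementing a smooth exact penalty function for general constrained nonlinear optimization. arXiv:1912.02093
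14. Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32 (1998)
15. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, vol. I. Springer, New York (2003)
16. Kojima, M., Shindo, S.: Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations. J. Oper. Res. Soc. Jpn. **29**, 352–375 (1986)
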